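# How Many Factors Can Asymmetry Create? Exact Rank Inflation in Multivariate Expectile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multivariate expectile regression, the number of tail factors is estimated by the rank of a nuclear norm penalized fit. We determine how far this rank can exceed the true one. For noiseless data with $r$ factors, the supremum of the ratio of the fitted rank to $r$ is exactly
$$1+\chi\,\frac{(2\tau-1)^2}{4\tau(1-\tau)},$$
where $\tau$ is the expectile level and $\chi$ is the condition number of the Gram matrix of the design. The same constant is sharp for noisy data in large samples, and an upper bound holds for every sample size. Sharpness rests on a matrix theorem of separate interest. Given two matrices of equal Frobenius norm, one becomes approximately the entrywise absolute value of the other after both are replicated and written in suitable orthonormal coordinates. The proof combines port-based teleportation with quadratic forms over finite fields.

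**Keywords:** expectile regression, multivariate regression, number of factors, nuclear norm, entrywise absolute value

## 1 Introduction

A factor analysis of tail events reports, before anything else, how many factors there are. Chao, Härdle and Huang (2018) combine the expectile loss of Newey and Powell (1987) with the nuclear norm penalty of Yuan et al. (2007), and take the rank of the fit as the number of factors (their Remark 2.3). In their task-wise fMRI analysis, the response matrix has rank at most five by construction; see Section 4. At the level $\tau=1/2$, the fit cannot have more factors than the data. This suggests a question for the other levels: *can the asymmetric loss create factors that are absent from the data, and how many?*

Earlier work on the rank of such estimators mostly concerns the square loss. Bach (2008) gives conditions on the Hessian that govern rank consistency, and Lee et al. (2015) develop a framework for regularized M-estimators. These conditions do not say how large the rank is when they fail. Koltchinskii et al. (2011) bound the rank of a soft thresholding estimator. Bunea et al. (2011) observe that tuning for prediction can overestimate the rank, and suggest counting only large singular values.

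The closest quantitative result we know is due to McRae (2024). Consider a quadratic loss with restricted isometry constant $\delta$ and noise-to-penalty ratio $\eta$. If $\delta+\eta\le1/16$, he bounds the rank by $\{1+25(\delta+\eta)^2\}r$. McRae and Zhang (2026) and Zhang (2026) obtain sharp recovery guarantees in that setting. Restricted isometry permits singular designs, which we exclude. For expectiles, however, the role of $\delta$ is played by $|2\tau-1|$, which is close to one in the tails.

In this paper we find the exact worst case at every level. For an orthonormal design it is $1/\{4\tau(1-\tau)\}$ fitted factors per true factor. For a general design, the number of spurious factors is multiplied by the condition number. Thus collinearity creates no factors at the mean, but it amplifies the effect of asymmetry.

The main difficulty is to show that the bound is attained. For a general quadratic loss one may choose an unfavorable Hessian. Here the loss is fixed and acts entry by entry, and for noiseless data the weight of each entry is dictated by the sign of its own residual. We prove that these restrictions cost nothing in high dimension. The key step, Theorem 2.3, appears to be new. It uses a protocol from quantum information to match the magnitudes of entries, and point counts on quadrics to correct their signs.

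Section 2 states the results. Section 3 gives small examples, Section 4 relates the results to the fMRI study, and Section 5 concludes. The proofs of the theorems are in the appendices.

## 2 Model and Results

### 2.1 Model

For a matrix $M$, let $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ be its singular values, and let $\|M\|$, $\|M\|_{\rm F}$ and $\|M\|_*$ be its spectral, Frobenius and nuclear norms. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\circ$ denotes the entrywise product. Scalar functions act entrywise. In particular, $|M|=(|M_{ij}|)$.

The data are $Y\in\mathbb R^{n\times m}$ and a design $X\in\mathbb R^{n\times p}$ of rank $p$, with rows $X_i^\top$. For $\tau\in(0,1)$ and $\lambda>0$, let $\rho_\tau(u)=|\tau-\mathbf 1\{u<0\}|u^2$ and
$$\widehat\Gamma=\arg\min_{M\in\mathbb R^{p\times m}}\{g(M)+\lambda\|M\|_*\},\qquad g(M)=\frac1{mn}\sum_{i,j}\rho_\tau(Y_{ij}-X_i^\top M_{\cdot j}).\tag{2.1}$$
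The function $g$ is strongly convex, so the minimizer is unique. The estimated number of factors is $\widehat r=\operatorname{rank}(\widehat\Gamma)$. Set
$$\kappa=2\tau-1,\qquad \theta=1-\kappa^2=4\tau(1-\tau),\qquad \omega_\tau=\kappa^2/\theta .$$
Then $\rho_\tau'(u)=u+\kappa|u|$, and its inverse function is $a\mapsto(a-\kappa|a|)/\theta$.

Let $C=(X^\top X/n)^{1/2}$ have extreme eigenvalues $c_{\max}$ and $c_{\min}$, and put $\widehat\chi=c_{\max}^2/c_{\min}^2$. Define the standardized score, and the noise-to-penalty ratio at a target matrix $\Gamma$, by
$$\mathcal G(M)=n^{-1}C^{-1}X^\top\rho'_\tau(Y-XM),\qquad \eta=\frac{c_{\max}\|\mathcal G(\Gamma)\|}{m\lambda}.\tag{2.2}$$
We have $\eta=0$ whenever $\Gamma$ is the unpenalized fit, and in particular when $Y=X\Gamma$.

### 2.2 Upper Bound

**Theorem 2.1 (Bound for the number of factors).** *Let $\Gamma\in\mathbb R^{p\times m}$ be any matrix of rank $r$ for which $\eta<1$. Then*
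$$\widehat r\le r+r\,\omega_\tau\Big(\frac{\sqrt{\widehat\chi}+\eta}{1-\eta}\Big)^2.\tag{2.3}$$
*Let $\Gamma_t$ be the iterates of the FISTA algorithm of Beck and Teboulle (2009) for (2.1). For all large $t$, $\operatorname{rank}(\Gamma_t)$ lies between $\widehat r$ and the right side of (2.3).*

No lower bound on the nonzero singular values of $\Gamma$ is needed. A penalty of the usual order controls $\eta$.

**Corollary 2.1 (Fixed sample size).** *Suppose that, given $X$, the errors $u_{ij}=Y_{ij}-X_i^\top\Gamma_{\cdot j}$ are independent and satisfy $\mathsf E[\exp\{x\rho_\tau'(u_{ij})\}\mid X]\le\exp(K^2x^2/2)$ for all real $x$. Fix $\eta_0\in(0,1)$ and take*
$$\lambda\ge\frac{6Kc_{\max}}{\eta_0\,m}\sqrt{\frac{p+m}{n}}.$$
*Then (2.3) holds with $\eta_0$ in place of $\eta$, with probability at least $1-e^{-2(p+m)}$.*

Both results are proved in Appendix A.

### 2.3 Sharpness

**Theorem 2.2 (Spurious factors in noiseless data).** *Let $\tau\ne1/2$, $\chi\ge1$, $s_0\ge0$ and $\epsilon>0$. There exist a square design with $c_{\max}=1$ and $\widehat\chi=\chi$, a matrix $\Gamma$ of some rank $r\ge1$, and $\lambda_0>0$, such that for $Y=X\Gamma$ and every $\lambda\in(0,\lambda_0]$,*
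$$\#\{i:\sigma_i(\widehat\Gamma)>s_0m\lambda\}\ \ge\ r\Big(1+\frac{\chi\,\omega_\tau}{1+2s_0+\theta s_0^2}-\epsilon\Big).\tag{2.4}$$
*For $\chi=1$ the design is $X=\sqrt n\,I_n$.*

Taking $s_0=0$ and using Theorem 2.1 answers our question.

**Corollary 2.2 (Exact rank inflation).** *Fix $\tau\in(0,1)$ and $\chi\ge1$. Over all dimensions, all designs with $\widehat\chi\le\chi$, all data $Y=X\Gamma\neq0$ and all $\lambda>0$,*
$$\sup\frac{\operatorname{rank}(\widehat\Gamma)}{\operatorname{rank}(Y)}=1+\chi\,\frac{(2\tau-1)^2}{4\tau(1-\tau)}.\tag{2.5}$$

| $\tau$ or $1-\tau$ | 0.5 | 0.3 | 0.1 | 0.05 | 0.01 |
|---|---|---|---|---|---|
| $\chi=1$ | 1 | 1.19 | 2.78 | 5.26 | 25.3 |
| $\chi=9$ | 1 | 2.71 | 17.0 | 39.4 | 219 |

Table 2.1: Worst-case number of fitted factors per true factor.

**Remark 2.1 (Thresholding).** For an orthonormal design and $\tau=1/2$, the penalty shrinks singular values by $m\lambda$. By (2.4), at any other level, discarding the singular values below a fixed multiple of $m\lambda$ can still leave a number of spurious factors proportional to $r$.

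Theorem 2.2 is deduced in Appendix C.1 from a statement about matrices alone. An *amplification of order $d$* is a map
$$\Phi(M)=L(M\otimes I_d)R^\top,$$
where $L$ and $R$ have orthonormal columns. It repeats each nonzero singular value $d$ times. A composition of amplifications is an amplification, and the orders multiply.

**Theorem 2.3 (Entrywise absolute value).** *Let $S,T\in\mathbb R^{q\times q}$ satisfy $\|S\|_{\rm F}=\|T\|_{\rm F}$. For every $\epsilon>0$ there is an amplification $\Phi$, of some order $d$, such that*
$$\big\|\,|\Phi(T)|-\Phi(S)\big\|_{\rm F}\le\epsilon\sqrt d.\tag{2.6}$$

The proof is in Appendix B. Since $\|\Phi(M)\|_{\rm F}=\sqrt d\,\|M\|_{\rm F}$, equality of the two norms is also necessary.

**Remark 2.2 (Approximation and size).** Theorem 2.3 is false with $\epsilon=0$. Indeed, $\|\,|M|\,\|\ge\|M\|$ for every $M$, so exact equality forces $\|S\|\ge\|T\|$. In our construction this obstruction is absorbed by a few large singular values, which carry a negligible share of the Frobenius norm. The resulting dimensions are very large. We do not claim that (2.5) is attained at each fixed $r$, or that the dependence on $\eta$ in (2.3) is optimal.

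### 2.4 Large Samples

The same constant governs noisy data. We assume the following.

(A1) The dimensions $p$ and $m$ are fixed and the observations are i.i.d. The matrix $\Sigma=\mathsf EX_iX_i^\top$ exists and is nonsingular, with condition number $\chi$.

(A2) For a matrix $\Gamma$ of rank $r$, the errors $u_{ij}=Y_{ij}-X_i^\top\Gamma_{\cdot j}$ satisfy $\mathsf E[\rho_\tau'(u_{ij})\mid X_i]=0$ and $\mathsf E[\|X_i\|_2^2u_{ij}^2]<\infty$.

(A3) $\lambda\to0$ and $\sqrt n\,\lambda\to\infty$.

Condition (A3) is the regime in which Bach (2008) obtains rank consistency.

**Theorem 2.4 (Limiting number of factors).**

*(a) Under (A1)–(A3), $\mathrm P\{r\le\widehat r\le(1+\chi\omega_\tau)r\}\to1$.*

*(b) Suppose also that, for all $j$, $\mathrm P(u_{ij}=0)=0$ and almost surely*
$$0<w_0\le\tau+(1-2\tau)\mathrm P(u_{ij}<0\mid X_i)\le w_1 .$$
*Then (a) holds with $(w_1-w_0)^2/(4w_0w_1)$ in place of $\omega_\tau$. In particular, $\widehat r$ is consistent if $\mathrm P(u_{ij}<0\mid X_i)$ depends on neither $j$ nor $X_i$.*

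*(c) For every $\tau\neq1/2$, $\chi\ge1$ and $\epsilon>0$, there is a model satisfying (A1) and (A2), with $r\ge1$, in which*
$$\mathrm P\{\widehat r\ge(1+\chi\omega_\tau-\epsilon)r\}\to1$$
*for every sequence of penalties satisfying (A3). Its covariates are bounded and centered. Its errors are bounded, nondegenerate and conditionally independent over $j$.*

The proof is in Appendix C.2. By part (b), spurious factors persist under continuous errors only if the probability of falling below the expectile varies.

## 3 Small Examples

Spurious factors already occur in dimension four. Take $\tau=0.9$, $X=2I_4$ and $Y=2E$, where
$$E=\frac1{\sqrt8}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad F=\tfrac14\mathbf 1\mathbf 1^\top .$$
These are partial isometries of ranks two and one, with orthogonal row spaces and orthogonal column spaces. Entrywise, $|E+F|=E/\sqrt2+\sqrt2F$. The formula for the inverse of $\rho'_\tau$ therefore gives $\rho_\tau'(aE-sF)=E+F$, where
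$$a=\frac{1-0.8/\sqrt2}{0.36}\approx1.206,\qquad s=\frac{0.8\sqrt2-1}{0.36}\approx0.365 .$$
For $0<\lambda\le0.2$, the matrix $(1-4\lambda a)E+4\lambda sF$ has $E+F$ as a subgradient of the nuclear norm, and it satisfies the optimality condition of (2.1). Hence these data of rank two have a fit of rank three.

Without a bound on collinearity, there is a sharp difference between data of rank one and data of rank two.

**Proposition 3.1 (One factor and two factors).**

*(a) If $\operatorname{rank}(Y)=1$, then $\widehat r\le2$ for every $\tau$, $X$ and $\lambda$.*

*(b) For every $\tau\ne1/2$ and every odd $p\ge3$, there are $X,\Gamma\in\mathbb R^{p\times p}$ and $\lambda>0$ such that $Y=X\Gamma$ has rank two and $\widehat r=p$.*

The proof is in Appendix C.3.

## 4 Implications for the fMRI Analysis

In the task-wise approach (C2) of Chao et al. (2018), each curve linearly interpolates three or four equally spaced scans. After time is rescaled to $[0,1]$, all curves are continuous and piecewise linear with knots among $1/3$, $1/2$ and $2/3$. Their $50\times4864$ response matrix therefore has rank at most five.

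At $\tau=1/2$, Theorem 2.1 applied to the least squares fit gives $\widehat r\le5$ for every $\lambda$. At that level, finding at most five factors is no evidence against overfitting. At $\tau=0.1$ and $0.9$, Proposition 3.1 shows that the rank of the data alone gives no bound. We have not reanalyzed these data, and we do not claim that spurious factors occurred there.

The simulations in the same paper mostly report $r+1$ factors when $\tau\ne1/2$. This has a simpler explanation. The expectile of the error enters the intercept row, so the matrix being estimated has rank $r+1$. Deleting that row from an estimate need not lower its rank. The errors there are identically distributed and independent of the covariates, which is the favorable case of Theorem 2.4(b).

The factor $\chi$ can always be removed by orthonormalizing the design, that is, by penalizing $\|CM\|_*$. The factor $1/\{4\tau(1-\tau)\}$ remains.

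## 5 Conclusions

Nuclear norm penalized expectile regression can return more factors than the data contain. The worst-case ratio is exactly $1+\chi\omega_\tau$, both without noise and in large samples. Two questions remain open: the exact worst case at a fixed rank $r$, and the smallest order $d$ needed in Theorem 2.3.

# APPENDIX

Throughout, $\mu=m\lambda$. We use the inequalities of Mirsky (1960):
$$\sum_i|\sigma_i(M)-\sigma_i(M')|\le\|M-M'\|_*,\qquad \sum_i\{\sigma_i(M)-\sigma_i(M')\}^2\le\|M-M'\|_{\rm F}^2 .$$

## APPENDIX A: Proofs for Section 2.2

### A.1 Two Lemmas

The matrix $O=n^{-1/2}XC^{-1}$ has orthonormal columns, and $\mathcal G(M)=n^{-1/2}O^\top\rho_\tau'(Y-XM)$. Since $\rho'_\tau(u)=u+\kappa|u|$ and the absolute value is 1-Lipschitz,
$$\|\mathcal G(M')-\mathcal G(M)-C(M-M')\|_{\rm F}\le|\kappa|\,\|C(M-M')\|_{\rm F}.\tag{A.1}$$
The optimality condition of (2.1) is
$$Z:=\mu^{-1}C\,\mathcal G(\widehat\Gamma)\in\partial\|\widehat\Gamma\|_*.\tag{A.2}$$
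If $\widehat\Gamma=UDV^\top$ is a compact singular value decomposition, this means $Z=UV^\top+Z'$ with $U^\top Z'=0$, $Z'V=0$ and $\|Z'\|\le1$. In particular, $Z^\top\widehat\Gamma=VDV^\top$ is positive semidefinite. Let $\bar r\ge\widehat r$ be the number of singular values of $Z$ equal to one, and put
$$A=\mu^{-1}\{\mathcal G(\widehat\Gamma)-\mathcal G(\Gamma)\}=C^{-1}Z-\mu^{-1}\mathcal G(\Gamma),\qquad B=\mu^{-1}C(\Gamma-\widehat\Gamma).$$

Counting active dual constraints is a standard approach; see Zhang and Huang (2008) and McRae (2024). Our use of Mirsky's inequality follows Oymak et al. (2011), and the last step below is a Kantorovich-type estimate.

**Lemma A.1.** *Suppose $\eta<1$, and $\|A-cB\|_{\rm F}\le\delta\|cB\|_{\rm F}$ for some $c>0$ and $\delta\in[0,1)$. Then*
$$\bar r-r\le r\,\frac{\delta^2}{1-\delta^2}\Big(\frac{\sqrt{\widehat\chi}+\eta}{1-\eta}\Big)^2 .$$

*Proof.* The subspace $\mathcal V=\{v:Z^\top Zv=v,\ \Gamma v=0\}$ has dimension at least $\bar r-r$. For a unit vector $v\in\mathcal V$ and $b\ge0$,
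$$(A-bB)v=C^{-1}Zv+b\mu^{-1}C\widehat\Gamma v-\mu^{-1}\mathcal G(\Gamma)v .$$
The first two terms have inner product $b\mu^{-1}v^\top Z^\top\widehat\Gamma v\ge0$. Their sum therefore has norm at least $\|C^{-1}Zv\|_2\ge1/c_{\max}$. The third term has norm at most $\eta/c_{\max}$. Summing over an orthonormal basis of $\mathcal V$ gives
$$\|A-bB\|_{\rm F}^2\ge(\bar r-r)(1-\eta)^2/c_{\max}^2\qquad\text{for all }b\ge0.\tag{A.3}$$

Next let $\Delta=C^{-1}B$, so that $\widehat\Gamma=\Gamma-\mu\Delta$. By (A.2) and Mirsky's inequality,
$$\langle Z,\Delta\rangle\le\mu^{-1}(\|\Gamma\|_*-\|\widehat\Gamma\|_*)\le\sum_{i\le r}\sigma_i(\Delta)-\sum_{i>r}\sigma_i(\Delta).$$
We also have $\sigma_i(B)/c_{\max}\le\sigma_i(\Delta)\le\sigma_i(B)/c_{\min}$ and $|\langle\mu^{-1}\mathcal G(\Gamma),B\rangle|\le\eta\|B\|_*/c_{\max}$. Since $\eta<1$, the indices $i>r$ make a nonpositive total contribution. Hence
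$$\langle A,B\rangle\le\alpha\|B\|_{\rm F},\qquad \alpha=\sqrt r\,(\sqrt{\widehat\chi}+\eta)/c_{\max}.\tag{A.4}$$

Finally, put $B'=cB$ and $\vartheta=1-\delta^2$. Expanding the squares gives
$$\|A-\vartheta B'\|_{\rm F}^2=\big(\|A-B'\|_{\rm F}^2-\delta^2\|B'\|_{\rm F}^2\big)+\delta^2\big(2\langle A,B'\rangle-\vartheta\|B'\|_{\rm F}^2\big).$$
The first bracket is nonpositive by assumption. By (A.4), the second is at most $\max_x(2\alpha x-\vartheta x^2)=\alpha^2/\vartheta$. Comparison with (A.3) proves the lemma. □

**Lemma A.2.** *Let $Z_0\in\partial\|M_0\|_*$ and $e=\|\mu^{-1}\mathcal G(M_0)-C^{-1}Z_0\|_{\rm F}$. Then $\|C(\widehat\Gamma-M_0)\|_{\rm F}\le\mu e/(1-|\kappa|)$.*

*Proof.* Put $D=C(M_0-\widehat\Gamma)$. By (A.1) and (A.2),
$$(1-|\kappa|)\|D\|_{\rm F}^2\le\langle\mathcal G(\widehat\Gamma)-\mathcal G(M_0),D\rangle\le\mu\langle Z-Z_0,M_0-\widehat\Gamma\rangle+\mu e\|D\|_{\rm F}.$$
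The last inner product is nonpositive, because subdifferentials of convex functions are monotone. □

### A.2 Proof for Theorem 2.1

By (A.1), Lemma A.1 applies with $c=1$ and $\delta=|\kappa|$. This bounds $\bar r$, and hence $\widehat r$, by the right side of (2.3).

Let $L_g$ be the Lipschitz constant of $\nabla g$ used in FISTA. The iterate $\Gamma_t$ soft thresholds the singular values of $\Omega_t-\nabla g(\Omega_t)/L_g$ at $\lambda/L_g$, where $\Omega_t=\Gamma_{t-1}+b_t(\Gamma_{t-1}-\Gamma_{t-2})$ and $0\le b_t\le1$. The objective values converge to the minimum (Beck and Teboulle, 2009, Theorem 4.4). By strong convexity, $\Gamma_t$ and $\Omega_t$ converge to $\widehat\Gamma$.

The matrix being thresholded therefore converges to $\widehat\Gamma+(\lambda/L_g)Z$. This limit has exactly $\widehat r$ singular values above $\lambda/L_g$, and exactly $\bar r$ that are at least $\lambda/L_g$. Thus $\widehat r\le\operatorname{rank}(\Gamma_t)\le\bar r$ for large $t$. □

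### A.3 Proof for Corollary 2.1

Condition on $X$ and let $H=O^\top\rho_\tau'(Y-X\Gamma)$. For unit vectors $a$ and $b$, the assumption gives
$$\mathrm P(a^\top Hb>3K\sqrt{p+m})\le e^{-9(p+m)/2}.$$
The two unit spheres have $1/4$-nets of sizes at most $9^p$ and $9^m$, and $\|H\|$ is at most twice the maximum of $a^\top Hb$ over these nets. By the union bound, $\|H\|\le6K\sqrt{p+m}$ with probability at least $1-e^{-2(p+m)}$. On this event $\eta\le\eta_0$. □

## APPENDIX B: Proof for Theorem 2.3

### B.1 Matching the Magnitudes

The next lemma is a real matrix version of an instantaneous nonlocal measurement. Its first step is due to Walgate et al. (2000). The matrix $R$ describes the port-based teleportation measurement of Ishizaka and Hiroshima (2008), used in the manner of Beigi and König (2011). We give a direct proof.

**Lemma B.1.** *Let $S,T\in\mathbb R^{q\times q}$ have equal Frobenius norms, and let $N\ge\max(q^2,2)$ be an integer. There is an amplification $\Phi_1$ of order $d=q^N$ with*
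$$\big\|\,|\Phi_1(T)|-|\Phi_1(S)|\,\big\|_{\rm F}\le(\|S\|+\|T\|)\,q^{3/2}\sqrt{d/N}.$$

*Proof.* *Step 1: the left coordinates.* The symmetric matrix $TT^\top-SS^\top$ has trace zero, so its quadratic form vanishes at some unit vector. Restricting to the orthogonal complement and repeating, we obtain an orthonormal basis $x_1,\dots,x_q$ with $\|T^\top x_a\|_2=\|S^\top x_a\|_2$ for all $a$.

The vectors $(T+S)^\top x_a$ and $(T-S)^\top x_a$ are then orthogonal. Normalize those that are nonzero and extend them to an orthonormal basis $\mathcal B_a$ of $\mathbb R^q$. Every member of $\mathcal B_a$ is orthogonal to at least one of the two vectors, so
$$|x_a^\top Tv|=|x_a^\top Sv|\qquad(v\in\mathcal B_a).\tag{B.1}$$
Let $L$ be the orthogonal matrix whose rows are the vectors $x_a\otimes v_1\otimes\cdots\otimes v_N$, for $1\le a\le q$ and $v_1,\dots,v_N\in\mathcal B_a$.

*Step 2: an exact identity.* For $1\le l\le N$ define a linear map by
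$$J_l(y\otimes v_1\otimes\cdots\otimes v_N)=(y^\top v_l)\bigotimes_{h\ne l}v_h .$$
Let $R_0$ be the matrix obtained by stacking $\sqrt{q/N}\,J_1,\dots,\sqrt{q/N}\,J_N$. In the row of $L(M\otimes I_d)R_0^\top$ indexed by $(a,v_1,\dots,v_N)$, the $l$th block is
$$\sqrt{q/N}\;(x_a^\top Mv_l)\Big(\bigotimes_{h\ne l}v_h\Big)^{\!\top}.$$
By (B.1),
$$|L(T\otimes I_d)R_0^\top|=|L(S\otimes I_d)R_0^\top|.\tag{B.2}$$

*Step 3: $R_0$ is close to an isometry.* Index the standard basis by words $(i_0,\dots,i_N)$. The map $J_l$ deletes positions $0$ and $l$ if $i_0=i_l$, and gives zero otherwise. Hence $\|J_l\|_{\rm F}^2=q^N$ and $J_lJ_l^\top=qI_{q^{N-1}}$. For $l\ne h$, the map $J_lJ_h^\top$ moves the letter in position $l$ to position $h$, so it is a permutation matrix of size $q^{N-1}$. It follows that $\operatorname{tr}(R_0^\top R_0)=qd$ and
$$\|R_0^\top R_0\|_{\rm F}^2=\frac{q^2}{N^2}\sum_{l,h}\|J_lJ_h^\top\|_{\rm F}^2=qd\,\frac{q^2+N-1}{N}.$$
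Therefore $\|R_0^\top R_0-I\|_{\rm F}^2=qd(q^2-1)/N$.

The matrix $R_0$ has $Nq^{N-1}\ge qd$ rows. Replace all its $qd$ singular values by one, to get a matrix $R$ with orthonormal columns. Since $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$, we have $\|R-R_0\|_{\rm F}\le q^{3/2}\sqrt{d/N}$.

Set $\Phi_1(M)=L(M\otimes I_d)R^\top$. Replacing $R_0$ by $R$ changes this matrix by at most $\|M\|\,\|R-R_0\|_{\rm F}$ in Frobenius norm. The lemma now follows from (B.2). □

### B.2 Correcting the Signs

Multiplying rows and columns by $\pm1$ can correct only sign patterns of rank one. With isometries in place of $\pm1$, every sign pattern can be corrected approximately. The frames used below are real analogues of the quadratic phase bases of Wootters and Fields (1989). Write $M_-=(|M|-M)/2$.

**Lemma B.2.** *Let $(\varepsilon_{ij})$ be a matrix of signs with $k$ rows, and let $\ell\ge7$ be prime. Put $d=\ell^{2k}(\ell-1)$. There are matrices $L_i$ and $R_j$, each with $d$ orthonormal columns, such that*
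$$\|(\varepsilon_{ij}L_iR_j^\top)_-\|_{\rm F}^2=d/\ell\qquad\text{for all }i,j.$$

*Proof.* Let $\mathbb F$ be the field with $\ell$ elements. We use the following count (Lidl and Niederreiter, 1997, Theorem 6.26). If $Q$ is a nondegenerate quadratic form on $\mathbb F^{2k}$, then
$$\#\{x:Q(x)=b\}=\ell^{2k-1}+\gamma(Q)\,\ell^{k-1}(\ell\,\mathbf 1\{b=0\}-1),\tag{B.3}$$
where $\gamma(Q)\in\{\pm1\}$ is the Legendre symbol of $(-1)^k\det Q$.

*Step 1: forms with prescribed signs.* For each $i$ and $j$, choose a nonzero square $\alpha_{ij}\in\mathbb F$ such that $\alpha_{ij}+1$ has Legendre symbol $\varepsilon_{ij}$. For the sign $+1$, take $(3/4)^2$, so that $\alpha_{ij}+1=(5/4)^2$. For the sign $-1$, take the least positive nonresidue minus one. Define
$$Q_i(x)=x_i^2,\qquad Q_j'(x)=\sum_{a=1}^k(x_{k+a}^2-\alpha_{aj}x_a^2).$$
Then $(-1)^k\det(Q_i-Q_j')=(\alpha_{ij}+1)\prod_{a\ne i}\alpha_{aj}$. So $Q_i-Q_j'$ is nondegenerate, and $\gamma(Q_i-Q'_j)=\varepsilon_{ij}$.

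*Step 2: an isometry for each form.* Let $\mathcal H$ be the space of real functions $f(x,z)$ on $\mathbb F^{2k}\times\mathbb F$ with $\sum_zf(x,z)=0$ for every $x$. Its dimension is $d$. For any quadratic form $Q$ and any $(\xi,c)\in\mathbb F^{2k}\times\mathbb F$, define an element of $\mathcal H$ by
$$\phi^Q_{\xi,c}(x,z)=\ell^{-k}\big(\mathbf 1\{z=Q(x)+\xi\cdot x+c\}-\ell^{-1}\big).$$
If $x\ne x'$ and $(\xi,c)$ is uniform, then $\xi\cdot x+c$ and $\xi\cdot x'+c$ are independent and uniform. Together with a direct sum over $c$ when $x=x'$, this gives
$$\sum_{\xi,c}\phi^Q_{\xi,c}(x,z)\phi^Q_{\xi,c}(x',z')=\mathbf 1\{x=x'\}\big(\mathbf 1\{z=z'\}-\ell^{-1}\big).$$
The right side is the kernel of the orthogonal projection onto $\mathcal H$.

Fix one orthonormal basis of $\mathcal H$, and let $K_Q$ be the matrix whose rows are the coordinates of the functions $\phi^Q_{\xi,c}$. The last identity says that $K_Q^\top K_Q=I_d$. Set $L_i=K_{Q_i}$ and $R_j=K_{Q_j'}$.

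*Step 3: the inner products.* The entry of $L_iR_j^\top$ in row $(\xi,c)$ and column $(\xi',c')$ is
$$\ell^{-2k}\big[\#\{x:(Q_i-Q_j')(x)+(\xi-\xi')\cdot x=c'-c\}-\ell^{2k-1}\big].$$
After completing the square, the equation becomes $(Q_i-Q'_j)(x)=b$, where $b$ is $c'-c$ plus a function of $\xi-\xi'$. By (B.3), the entry equals
$$\varepsilon_{ij}\,\ell^{-k-1}(\ell\,\mathbf 1\{b=0\}-1).$$
Exactly $\ell^{4k+1}(\ell-1)$ entries have $b\ne0$. These are the entries with sign opposite to $\varepsilon_{ij}$, and each has square $\ell^{-2k-2}$. Their squares sum to $d/\ell$. □

### B.3 Completion of the Proof

Take $\Phi_1$ from Lemma B.1, of order $d_1$, and put $S'=\Phi_1(S)$ and $T'=\Phi_1(T)$. Apply Lemma B.2 to signs satisfying $S'_{ij}=\varepsilon_{ij}|S'_{ij}|$, and call the resulting dimension $d_2$. Let $\Phi_2(M)$ be the block matrix with blocks $M_{ij}L_iR_j^\top$. It equals $\operatorname{diag}(L_i)(M\otimes I_{d_2})\operatorname{diag}(R_j)^\top$, so $\Phi_2$ is an amplification.

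Since $\|L_iR_j^\top\|_{\rm F}^2=d_2$, a block by block calculation gives
$$\big\|\,|\Phi_2(T')|-|\Phi_2(S')|\,\big\|_{\rm F}=\sqrt{d_2}\,\big\|\,|T'|-|S'|\,\big\|_{\rm F},$$
$$\big\|\,|\Phi_2(S')|-\Phi_2(S')\big\|_{\rm F}=2\sqrt{d_2/\ell}\;\|S'\|_{\rm F}.$$
Thus $\Phi(M)=\Phi_2(\Phi_1(M))$, of order $d=d_1d_2$, satisfies
$$\big\|\,|\Phi(T)|-\Phi(S)\big\|_{\rm F}\le\Big\{\frac{q^{3/2}(\|S\|+\|T\|)}{\sqrt N}+\frac{2\|S\|_{\rm F}}{\sqrt\ell}\Big\}\sqrt d .$$
Choosing $N$ and $\ell$ large proves (2.6). □

## APPENDIX C: Remaining Proofs

### C.1 Proof for Theorem 2.2

*Step 1: a diagonal configuration.* The function $h(s)=1+2s+\theta s^2$ increases to infinity on $[0,\infty)$. Choose positive integers $r_0$ and $k_0$ such that $\beta=k_0/r_0$ satisfies
$$\chi\omega_\tau/h(s_0)-\epsilon/2\le\beta<\chi\omega_\tau/h(s_0).$$
Let $s>s_0$ solve $\beta h(s)=\chi\omega_\tau$. With $q=r_0+k_0$, let $E_0$ be a diagonal $q\times q$ projection of rank $r_0$, and let $F_0=I_q-E_0$. Put
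$$A_0=\sqrt\chi\,E_0+F_0,\qquad B_0=\theta^{-1}\sqrt\chi\,E_0-sF_0 .$$
Then
$$\|A_0-B_0\|_{\rm F}^2-\kappa^2\|B_0\|_{\rm F}^2=-r_0\chi\omega_\tau+k_0h(s)=0.$$

*Step 2: amplification.* Fix $\epsilon'$ with $0<\epsilon'<(1-|\kappa|)(s-s_0)\sqrt{\epsilon/(2\chi)}$. Apply Theorem 2.3 with tolerance $\epsilon'$ to $T=B_0$ and $S=(A_0-B_0)/\kappa$. This gives $\Phi(M)=L(M\otimes I_d)R^\top$ with values in $\mathbb R^{p\times m}$, for some $p$ and $m$. Write $r=r_0d$, $A_*=\Phi(A_0)$ and $B_*=\Phi(B_0)$. Since $\rho_\tau'(B_*)=B_*+\kappa|B_*|$,
$$\|\rho_\tau'(B_*)-A_*\|_{\rm F}\le\epsilon'\sqrt r.\tag{C.1}$$

Define
$$C_*=I_p-(1-\chi^{-1/2})L(E_0\otimes I_d)L^\top,\qquad \Gamma=\Phi(E_0).$$
Then $\Gamma$ has rank $r$, the eigenvalues of $C_*$ are $1$ and $\chi^{-1/2}$, and $C_*^{-1}\Phi(M)=\Phi(A_0M)$. Take $n=p$, $X=\sqrt p\,C_*$ and $Y=X\Gamma$. For these data, $C=C_*$ and $\mathcal G(M)=\rho_\tau'\{C_*(\Gamma-M)\}$.

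*Step 3: an approximate solution.* For $0<\mu\le(\chi/\theta+s)^{-1}$, consider
$$M_0=\Gamma-\mu C_*^{-1}B_*=\Phi\{(1-\mu\chi/\theta)E_0+\mu sF_0\}.\tag{C.2}$$
It has $(1+\beta)r$ singular values that are at least $\mu s$. The matrix $Z_0=\Phi(I_q)$ belongs to $\partial\|M_0\|_*$ and satisfies $C_*^{-1}Z_0=A_*$. Also $\mathcal G(M_0)=\mu\rho_\tau'(B_*)$. By Lemma A.2 and (C.1),
$$\|\widehat\Gamma-M_0\|_{\rm F}\le\frac{\mu\epsilon'\sqrt{\chi r}}{1-|\kappa|}<\mu(s-s_0)\sqrt{\epsilon r/2}.\tag{C.3}$$
By Mirsky's inequality, at most $\epsilon r/2$ of the first $(1+\beta)r$ singular values of $\widehat\Gamma$ can be $\mu s_0$ or smaller. This proves (2.4), with $\lambda_0=\{m(\chi/\theta+s)\}^{-1}$. □

### C.2 Proof for Theorem 2.4

(a) We have $C\to\Sigma^{1/2}$ and $\widehat\chi\to\chi$ in probability. By (A2), $\mathcal G(\Gamma)=O_{\rm P}(n^{-1/2})$, so $\eta\to0$ in probability. Theorem 2.1 gives $\widehat r\le(1+\chi\omega_\tau)r+o_{\rm P}(1)$. The upper bound follows because $\widehat r$ is an integer.

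By (A.1) and (A.4), $(1-|\kappa|)\|B\|_{\rm F}\le\alpha$ when $\eta<1$. Hence $\widehat\Gamma-\Gamma=O_{\rm P}(\lambda)$, and $\widehat r\ge r$ with probability tending to one.

(b) Column by column, $A_{\cdot j}=C^{-1}H_{nj}C^{-1}B_{\cdot j}$, where $H_{nj}=n^{-1}\sum_i\tilde w_{ij}X_iX_i^\top$. Here $\tilde w_{ij}\in[0,2]$ is the average of $\rho_\tau''$ between $u_{ij}$ and the fitted residual. On the event $\|\widehat\Gamma-\Gamma\|_{\rm F}\le a$,
$$\Big\|H_{nj}-\frac1n\sum_i\rho''_\tau(u_{ij})X_iX_i^\top\Big\|\le\frac2n\sum_i\|X_i\|_2^2\,\mathbf 1\{|u_{ij}|\le a\|X_i\|_2\}.$$
The mean of the right side tends to zero as $a\to0$. By consistency of $\widehat\Gamma$ and the law of large numbers, $H_{nj}\to\mathsf E[\rho_\tau''(u_{ij})X_iX_i^\top]$ in probability.

This limit lies between $2w_0\Sigma$ and $2w_1\Sigma$ in the semidefinite order. Hence Lemma A.1 applies with $c=w_0+w_1$ and $\delta=(w_1-w_0)/(w_1+w_0)+o_{\rm P}(1)$. We conclude as in (a).

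(c) Use $C_*$, $\Gamma$, $A_*$, $B_*$, $M_0$ and $Z_0$ from Appendix C.1, with $s_0=0$. Let $X_i=\pm\sqrt p\,C_*e_{a_i}$, where $e_a$ is the $a$th coordinate vector, and the sign and $a_i\in\{1,\dots,p\}$ are independent and uniform. Then $\Sigma=C_*^2$.

Fix numbers $\pi_{aj}\in(0,1)$. Given $X_i$ with $a_i=a$, draw independently over $j$
$$u_{ij}=\begin{cases}(1-\tau)(1-\pi_{aj})&\text{with probability }\pi_{aj},\\-\tau\pi_{aj}&\text{with probability }1-\pi_{aj}.\end{cases}$$
Then (A2) holds. Put $W_{aj}=1+\kappa(2\pi_{aj}-1)$, which is the conditional mean of $\rho_\tau''(u_{ij})$.

The errors are bounded away from zero. For small $\mu$, the residuals at $M_0$ therefore have the same signs as the errors, and by (C.2),
$$n^{-1}X^\top\rho_\tau'(Y-XM_0)=n^{-1}X^\top\rho'_\tau(Y-X\Gamma)+\mu\,C_*(W_n\circ B_*),$$
where $(W_n)_{aj}=(p/n)\sum_{i:a_i=a}\rho_\tau''(u_{ij})$. The first term on the right is $O_{\rm P}(n^{-1/2})=o_{\rm P}(\mu)$. Moreover, $W_n\to W$ and $C\to C_*$ in probability. Consequently, the quantity $e$ in Lemma A.2 converges in probability to $\|W\circ B_*-A_*\|_{\rm F}$.

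As $\pi_{aj}\to\mathbf 1\{(B_*)_{aj}>0\}$, the matrix $W\circ B_*$ tends to $\rho_\tau'(B_*)$. Fix the $\pi_{aj}$ close enough to these limits. Since the last inequality in (C.3) is strict, Lemma A.2 gives $\|\widehat\Gamma-M_0\|_{\rm F}<\mu s\sqrt{\epsilon r/2}$ with probability tending to one. The count at the end of Appendix C.1 completes the proof. □

### C.3 Proof for Proposition 3.1

(a) Write $Y=yv^\top$. Let $P$ be the orthogonal projection onto the span of the positive and negative parts of $v$, and let $\varphi(\gamma)=\sum_i\rho_\tau(y_i-X_i^\top\gamma)$.

For any $M$, the columns with $v_j>0$ contribute $\sum_{j:v_j>0}v_j^2\varphi(M_{\cdot j}/v_j)$ to $mn\,g(M)$. Passing from $M$ to $MP$ replaces these vectors $M_{\cdot j}/v_j$ by their average with weights $v_j^2$. By Jensen's inequality, their contribution does not increase. The same holds for the columns with $v_j<0$, using $-y$ and $|v_j|$. The columns with $v_j=0$ have zero loss at $MP$.

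Since also $\|MP\|_*\le\|M\|_*$, uniqueness of the minimizer gives $\widehat\Gamma=\widehat\Gamma P$. Thus $\widehat r\le2$.

(b) Let $E_{ij}=(2/p)\cos\{2\pi(i-j)/p\}$. This is an orthogonal projection of rank two. We first show that the symmetric circulant matrix $|E|$ is invertible. Multiplication by two permutes the residues modulo $p$. After this relabeling, $(p/2)|E|$ is the circulant with entries $\cos(\pi l/p)$ for $|l|\le(p-1)/2$. By the formula for the Dirichlet kernel, its eigenvalues are
$$\frac{(-1)^k}{2}\Big\{\csc\frac{(2k+1)\pi}{2p}-\csc\frac{(2k-1)\pi}{2p}\Big\},\qquad k=0,\dots,p-1.$$
The two sines involved differ by $2\cos(k\pi/p)\sin\{\pi/(2p)\}$, which is nonzero because $p$ is odd.

Let $B_*=(E-\kappa|E|)/\theta$, so that $\rho'_\tau(B_*)=E$. This matrix is symmetric, commutes with $E$, and is invertible on $\ker E$. Fix $\mu>0$ so small that $E-\mu B_*$ is positive definite on the range of $E$. Then $E-\mu B_*$ is invertible.

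For $\chi\ge1$, set $C=E+\sqrt\chi\,(I-E)$, $X=\sqrt p\,C$, $\Gamma=E$ and $M_0=E-\mu C^{-1}B_*$. The polar factor of $M_0$ is $Z_0=E+F$, where $F$ vanishes on the range of $E$ and is orthogonal on $\ker E$. We have $\mathcal G(M_0)=\mu E$ and $C^{-1}Z_0=E+\chi^{-1/2}F$. Hence Lemma A.2 applies with $e=\sqrt{(p-2)/\chi}$.

As $\chi\to\infty$, it follows that $C\widehat\Gamma$ tends to $CM_0=E-\mu B_*$, which is invertible and does not depend on $\chi$. Therefore $\widehat r=p$ for all large $\chi$. □
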